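# The Approximation Threshold of Base Class Selection for Few-shot Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (CVPR 2020) choose base classes for few-shot learning by maximizing the top-$K$ similarity to the novel classes minus $\lambda$ times the average similarity. Their guarantees have the form $\alpha\cdot\mathrm{OPT}+\beta\cdot Q$, where $Q$ is the mean similarity between candidate and novel classes. They obtain $\alpha=1-1/e$ for $\lambda=0$ and $\alpha\le 1/2$ for $0<\lambda<1/(e-1)$. We determine the best possible coefficients for every fixed $K$ and every $\lambda\ge0$. There is an explicit constant $\alpha^*(K,\lambda)$ such that each $\alpha<\alpha^*$ is attained deterministically in polynomial time with $\beta=(1-\alpha)(1-\lambda)$. No larger $\beta$ is valid, and each $\alpha>\alpha^*$ is NP-hard to attain, whatever $\beta$ is. The threshold equals $1-K^Ke^{-K}/K!$ throughout $0\le\lambda\le1$. Past $\lambda=1$ it decreases, and it decays like $\lambda^{-1/(K+1)}$.

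## 1. Introduction

A few-shot classifier is trained on base classes with plentiful data and then adapted to novel classes with a handful of examples. If only $m$ of $r$ candidate base classes can be labeled in full, they must be chosen. Zhou, Cui, Jia, Yang and Tian [18] choose them by maximizing $h=T-\lambda A$. Here $T$ rewards having $K$ close base classes for each novel class, and $A$ is the average similarity, which is penalized to encourage diversity.

Their analysis treats $h$ as a general submodular function. For $\lambda=0$ it gives $(1-1/e)\mathrm{OPT}+Q/e$ [18, Thm. 2]. For $0<\lambda<1/(e-1)$ it gives a bound whose coefficient of $\mathrm{OPT}$ is between $0.356$ and $1/2$, depending on $m/r$ [18, Thm. 4]. The strongest other result we know for this objective comes from multi-coverage. For $\lambda=0$ and nonnegative similarities, the optimal ratio without the $Q$ term is [3, 4]

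$$\rho_K=1-\frac{K^Ke^{-K}}{K!}.$$

Two difficulties stand in the way of an optimal bound. First, the penalty can cancel the reward, so a constant fraction of $T$ need not give any fraction of $h$. Second, the $Q$ term requires nearly full value on a novel class that almost all candidates resemble, and rounding a fractional solution can miss such a class.

We handle both with one operation. After rounding a linear program, we exchange a controlled number of the selected classes for uniformly chosen candidates. The rounding anticipates this exchange, and both steps can be made deterministic. For every $\alpha<\alpha^*(K,\lambda)$ we obtain

$$h(U)\ \ge\ \alpha\cdot\mathrm{OPT}+(1-\alpha)(1-\lambda)\,Q, \tag{1}$$

and we prove that both coefficients are optimal. For $\lambda\le1$ the threshold is $\rho_K$, so neither the penalty nor the $Q$ term costs anything. In this range the bound also holds when some classes were selected earlier, a case that the bounds of [18] exclude. For $\lambda>1$ the threshold is a new constant, and we know of no earlier guarantee of the form (1).

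## 2. Related Work

**Base Class Selection.** The objective is due to [18]. The effect of the base dataset on few-shot accuracy is studied empirically in [13, 15]. Our subject is the optimization problem alone.

**Submodular Maximization.** The bounds of [18] build on the greedy algorithm [14] and on Buchbinder et al. [6]. For nonnegative non-monotone functions under a matroid constraint, Aggarwal and Du [2] recently reached $2\sqrt3-3\approx0.464$, and Feldman and Kuhnle [10] ruled out ratios above $8/17$ in the oracle model. Our constraint is exact and $h$ can be negative, so these results do not apply directly.

For a monotone submodular function plus a linear one, Sviridenko, Vondrák and Ward [17] obtain $(1-1/e)T(O)-\lambda A(O)$ against any feasible $O$, up to a small additive error. This can be negative while $h(O)>0$ once $\lambda>1-1/e$. Feldman [9] showed how to trade reward against cost by scaling the solution down. Bodek and Feldman [5] proved that trade-off optimal in the oracle model, using a linear cost tangent to $1-e^{-s}$. Our hard instances use the same tangent idea.

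**Concave Coverage.** The term $T$ is an ordered weighted average objective in the sense of [16]. The closest work to ours is by Barman, Fawzi, Ghoshal and Gürpınar [4], who obtained $\rho_K$, and by Barman, Fawzi and Fermé [3], who proved it NP-hard to beat. Faster algorithms appear in [7]. These papers assume nondecreasing rewards and have no baseline term. From [3, 4] we take the level-set relaxation, pipage rounding [1] and the Poisson comparison. Our label cover reduction adapts those of Feige [8] and [3].

Filmus, Schwartz and Smal [11] mix a fractional solution with the uniform one to improve maximum coverage when $m/r$ is constant. Our exchange has the same marginals as such a mixture. We use it to control the penalty and the baseline.

## 3. Preliminary Study

### 3.1 The Objective

Let $N$ be the novel classes, $B_u$ the $r$ candidates, and $B_s$ the $b$ classes selected earlier. The similarities $a_{nu}$ are rational numbers of either sign. Let $K\le m\le r$ and $M=b+m$. For $U\subseteq B_u$ with $|U|=m$, define

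$$T(U)=\frac1{K|N|}\sum_{n\in N}\ \max_{\substack{J\subseteq B_s\cup U\\|J|=K}}\ \sum_{u\in J}a_{nu},\qquad A(U)=\frac1{M|N|}\sum_{n\in N}\sum_{u\in B_s\cup U}a_{nu}.$$

Problem (3) of [18] is to maximize $h(U)=T(U)-\lambda A(U)$. Let $\mathrm{OPT}$ be the maximum, and let $Q$ be the mean of $a_{nu}$ over $N\times B_u$.

We always have $T\ge A$. When $A>0$, the ratio $T/A$ is at least $\lambda$ exactly when $h\ge0$. Thus $\lambda>1$ is the range in which the sign of $h$ carries information about that ratio.

### 3.2 The Role of the Baseline

Call an instance *admissible* if $B_s=\emptyset$ or $\lambda\le1$.

**Lemma 1.** *Every admissible instance satisfies $\mathrm{OPT}\ge(1-\lambda)Q$.*

Bound (1) therefore says that $U$ recovers an $\alpha$ fraction of the gain of the optimum over $(1-\lambda)Q$. It becomes stronger as $\alpha$ grows.

Admissibility is needed. Suppose $\lambda>1$, all classes in $B_s$ have similarity 1, and all candidates have similarity 0. Then $Q=0$, and for large $b$ every $U$ has $h(U)=1-\lambda b/M<0$. So (1) fails for every $\alpha<1$.

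## 4. Algorithm

### 4.1 Poisson Comparisons

We use three standard facts about a bounded concave function $g$ on $[0,\infty)$.

* **(F1)** If $Z$ is a sum of independent Bernoulli variables, then $\mathbb E g(Z)\ge\mathbb E g(\mathrm{Poi}(\mathbb EZ))$ [3, Lemma 2.2].
* **(F2)** If $Z$ counts the successes in $i$ draws without replacement from a population with success fraction $\theta$, then $\mathbb Eg(Z)\ge\mathbb Eg(\mathrm{Bin}(i,\theta))$ [12, Thm. 4].
* **(F3)** For $X\sim\mathrm{Poi}(t)$ we have $\frac{d}{dt}\mathbb Eg(X)=\mathbb E[g(X+1)-g(X)]$. Hence $\mathbb Eg(X)$ is concave in $t$.

Define

$$\psi(s)=\tfrac1K\,\mathbb E\min\{\mathrm{Poi}(Ks),K\},\qquad s\ge0 .$$

By (F3), $\psi$ is concave and $\psi'(s)=\Pr[\mathrm{Poi}(Ks)<K]\in(0,1]$. Also $\psi(0)=0$ and $\psi(1)=\rho_K$ [4, Lemma 2.2]. Taking expectations in $1-\min\{k,K\}/K\le(1-1/K)^k$ gives the first of the bounds

$$1-e^{-s}\le\psi(s)\le s. \tag{2}$$

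### 4.2 Formulation

**Definition 1.** For $\lambda\le1$ let $\theta^*=1$. For $\lambda>1$ let $\theta^*\in(0,1)$ solve

$$\Lambda(\theta):=\lambda\theta-(\lambda-1)\psi(\theta)=1. \tag{3}$$

The *threshold* is $\alpha^*=\alpha^*(K,\lambda)=\psi(\theta^*)$.

For $\lambda>1$ the solution exists and is unique, because $\Lambda(0)=0$, $\Lambda(1)>1$ and $\Lambda'\ge1$. For $K=1$, equation (3) reads $(1-\theta)e^{\theta}=1-1/\lambda$.

**Theorem 1 (main result).** *Fix an integer $K\ge1$ and a rational $\lambda\ge0$.*

*(a) For every $\alpha<\alpha^*$, a deterministic polynomial-time algorithm satisfies (1) on all admissible instances.*

*(b) Let $\alpha>\alpha^*$ and $\beta\in\mathbb R$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees $h(U)\ge\alpha\,\mathrm{OPT}+\beta Q$. This holds even for $B_s=\emptyset$ and similarities in $\{0,1\}$.*

*(c) If $\beta>(1-\alpha)(1-\lambda)$, there is an instance in which no $U$ satisfies $h(U)\ge\alpha\,\mathrm{OPT}+\beta Q$.*

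For nonnegative similarities this classifies every pair $(\alpha,\beta)$ with $\alpha\ne\alpha^*$.

To describe the algorithm we split the similarities into levels. Adding a constant $c$ to all of them adds $(1-\lambda)c$ to both sides of (1), so we may assume $a_{nu}\ge0$. Write $a_{nu}=\int_0^\infty\mathbf 1[a_{nu}>\tau]\,d\tau$. This yields at most $|N|(r+b)$ nonempty level sets $S=\{u\in B_u\cup B_s:a_{nu}>\tau\}$ and rational weights $w_S\ge0$ such that

$$h(U)=\sum_Sw_S\,\phi(j_S+|U\cap S|),\qquad Q=\sum_Sw_Sq_S. \tag{4}$$

Here

$$\phi(t)=\min\{t/K,1\}-\lambda t/M,\qquad j_S=|S\cap B_s|,\qquad q_S=|S\cap B_u|/r .$$

Write $x(S)=\sum_{u\in S\cap B_u}x_u$. Since $\phi$ is the minimum of two affine functions,

$$\max\Big\{\sum_Sw_S\,\phi(j_S+x(S))\ :\ x\in[0,1]^{B_u},\ x(B_u)=m\Big\} \tag{5}$$

is a linear program. Its value is at least $\mathrm{OPT}$.

### 4.3 Optimization

Fix an integer $\ell$ with $K\le\ell\le m$ and put $\theta=1-\ell/m$. Let $Z_S(x)$ be a sum of independent Bernoulli variables with means $\theta x_u$, for $u\in S\cap B_u$. Define the surrogate

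$$G_\ell(x)=\sum_Sw_S\Big[q_S+\frac{1-q_S}{K}\,\mathbb E\min\{j_S+Z_S(x),K\}-\lambda\,\frac{j_S+\theta x(S)+\ell q_S}{M}\Big]. \tag{6}$$

It is a lower estimate of the value left after $\ell$ of the $m$ places are given to uniformly chosen candidates. The next two lemmas turn this estimate into a feasible set.

**Lemma 2 (rounding).** *Given a rational feasible point $x$ of (5), one can find in polynomial time an $m$-set $W\subseteq B_u$ with $G_\ell(\mathbf 1_W)\ge G_\ell(x)$.*

**Lemma 3 (exchange).** *Given an $m$-set $W\subseteq B_u$, one can find in polynomial time an $m$-set $U\subseteq B_u$ with $h(U)\ge G_\ell(\mathbf 1_W)$.*

> **Algorithm 1: Round and Exchange**
> 1. Compute an optimal solution $x$ of (5).
> 2. For $\ell=K,\dots,m$, round $x$ to $W_\ell$ by Lemma 2, then turn $W_\ell$ into $U_\ell$ by Lemma 3.
> 3. Return the $U_\ell$ with the largest value of $h$.

**Theorem 2.** *Consider an admissible instance. Suppose that $\alpha\in[0,1]$ and that, for some integer $\ell\in[K,m]$ and $\theta=1-\ell/m$,*

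$$\psi(\theta)\ \ge\ \alpha+\lambda(1-\alpha)K/m, \tag{7}$$

$$\psi(\theta m/K)\ \ge\ \alpha+\lambda(\theta-\alpha). \tag{8}$$

*Then the output of Algorithm 1 satisfies (1).*

The two conditions come from two kinds of level set. Condition (7) concerns a set containing exactly $K$ classes of the optimum, and it favors large $\theta$. Condition (8) concerns a set containing all $m$ of them. Such a set earns its full reward easily but pays the largest penalty, and for $\lambda>1$ it forces $\theta$ down.

#### 4.3.1 Case 1: $\lambda\le1$

Here it suffices to take $\ell=K$.

**Corollary 1.** *If $\lambda\le1$ and $m\ge3K$, then for any $B_s$ Algorithm 1 satisfies (1) with $\alpha=\rho_K-K/(m-K)$.*

#### 4.3.2 Case 2: $\lambda>1$

Here $\ell$ is about $(1-\theta^*)m$, a constant fraction of the selection.

**Corollary 2.** *If $\lambda>1$, $B_s=\emptyset$ and $m\ge4\lambda^3K$, then Algorithm 1 satisfies (1) with $\alpha=\alpha^*-3\lambda^2K/m$.*

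### 4.4 Hardness

Theorem 1(b) rests on a gap for multi-coverage that holds at all smaller budgets at once. For a family $C$ of subsets of $\Omega$, let $\mathrm{cov}(C)$ be the average over $\omega\in\Omega$ of $\min\{|\{F\in C:\omega\in F\}|,K\}/K$. Families are indexed, so members may repeat.

**Lemma 4.** *Fix $K\ge1$ and $\eta\in(0,1)$. Given a family $\mathcal F$ of subsets of $\Omega$ and an integer $m$ with $K/\eta\le m\le|\mathcal F|$, it is NP-hard to distinguish the following cases.*

* *Yes: some $m$ members of $\mathcal F$ cover every point exactly $K$ times.*
* *No: every $C\subseteq\mathcal F$ with $|C|\le m$ has $\mathrm{cov}(C)\le\psi(|C|/m)+\eta$.*

To this instance we add dummy candidates, which drive $Q$ to zero, and novel classes similar to all of $\mathcal F$, which charge for each member used.

## 5. Comparison with Earlier Bounds

Table 1 lists the threshold for several values of $K$ and $\lambda$.

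**Table 1.** Values of $\alpha^*(K,\lambda)$, rounded.

| | $0\le\lambda\le1$ | $\lambda=2$ | $\lambda=5$ |
|---|---|---|---|
| $K=1$ | 0.632 | 0.536 | 0.410 |
| $K=3$ | 0.776 | 0.706 | 0.606 |
| $K=5$ | 0.825 | 0.767 | 0.683 |

Equation (3) says that $\lambda(\theta^*-\alpha^*)=1-\alpha^*$. Since $s-\psi(s)\sim K^Ks^{K+1}/(K+1)!$ as $s\to0$, it follows that

$$\alpha^*\sim\Big(\frac{(K+1)!}{K^K\lambda}\Big)^{1/(K+1)}\qquad(\lambda\to\infty).$$

**The case $\lambda=0$.** Theorem 2 of [18] is (1) with $\alpha=1-1/e$. Theorem 1 improves it for every $K\ge2$. For $K=1$ that constant is already optimal.

**The case $\lambda>0$.** The second bound in [18, Thm. 4] is, up to its error term, (1) with
$$\alpha=\Big(1+\frac{r}{2\sqrt{m(r-m)}}\Big)^{-1}\le\frac12 .$$
Theorem 1 improves it for every $K$ and every $m/r$. One experiment in [18] uses $K=5$, $\lambda=0.2$, $m=100$ and $r=400$, where this coefficient is $0.464$. Our Theorem 2 with $\ell=5$ and $\psi(0.95)>0.8013$ gives $0.799$.

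The first bound in [18, Thm. 4] has $\alpha\le1/e$. For $Q\ge0$, Theorem 1(a) implies it whenever its coefficient of $Q$ respects Theorem 1(c). It does not always do so. If all similarities equal 1, that bound evaluates to
$$\frac2e-\lambda+\frac mr\Big(1-\frac1e-\frac{1-\lambda}{e^2}\Big),$$
which exceeds $\mathrm{OPT}=1-\lambda$ for $m/r\ge0.54$. So it cannot hold as printed in that range.

## 6. Conclusions

For each fixed $K$ and $\lambda$, the best polynomial-time guarantee for base class selection is (1) with $\alpha$ approaching $\alpha^*(K,\lambda)$. The diversity penalty leaves this threshold unchanged up to $\lambda=1$ and lowers it afterwards. We do not settle the boundary value $\alpha=\alpha^*$. Our hard instances have small $m/r$, and better ratios can exist when $m/r$ is fixed, as [11] shows for coverage. The results concern the objective $h$, and we make no claim about classification accuracy.

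## References

[1] A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8, 2004.

[2] V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.

[3] S. Barman, O. Fawzi and P. Fermé. Tight approximation guarantees for concave coverage problems. STACS 2021. arXiv:2010.00970.

[4] S. Barman, O. Fawzi, S. Ghoshal and E. Gürpınar. Tight approximation bounds for maximum multi-coverage. arXiv:1905.00640.

[5] K. Bodek and M. Feldman. Maximizing sums of non-monotone submodular and linear functions: understanding the unconstrained case. arXiv:2204.03412.

[6] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. Submodular maximization with cardinality constraints. SODA 2014.

[7] M. Fahrbach, M. Liaee and M. Zadimoghaddam. Accelerated relax-and-round for concave coverage problems. arXiv:2605.06900.

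[8] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM* 45, 1998.

[9] M. Feldman. Guess free maximization of submodular and linear sums. *Algorithmica* 83, 2021.

[10] M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387.

[11] Y. Filmus, R. Schwartz and A. Smal. Separating coverage and submodular: maximization subject to a cardinality constraint. arXiv:2411.05553.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[13] R. Lafargue et al. Few and fewer: learning better from few examples using fewer base classes. arXiv:2401.15834.

[14] G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.* 14, 1978.

[15] O. Sbai, C. Couprie and M. Aubry. Impact of base dataset design on few-shot image classification. arXiv:2007.08872.

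[16] P. Skowron, P. Faliszewski and J. Lang. Finding a collective set of items: from proportional multirepresentation to group recommendation. arXiv:1402.3044.

[17] M. Sviridenko, J. Vondrák and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. arXiv:1311.4728.

[18] L. Zhou, P. Cui, X. Jia, S. Yang and Q. Tian. Learning to select base classes for few-shot classification. CVPR 2020. arXiv:2004.00315.

# Appendix

## A. Proofs of the Main Results

### A.1 Proof for Lemma 1

Let $\bar a(U)$ be the mean of $a_{nu}$ over $N\times U$. Since $m\ge K$, we have $T\ge\bar a$ and $T\ge A$.

If $B_s=\emptyset$, then $A=\bar a$, so $h\ge(1-\lambda)\bar a$. If $\lambda\le1$, then $h=(1-\lambda)T+\lambda(T-A)\ge(1-\lambda)\bar a$. The average of $\bar a(U)$ over all $m$-sets is $Q$. ∎

### A.2 Proof for Lemma 2

The function $G_\ell$ is multilinear. For $u\ne v$, the derivative $\partial_u\partial_vG_\ell$ is a nonnegative combination of second differences of the concave function $\min\{\cdot,K\}$, so it is at most 0. Hence $G_\ell$ is convex along $e_u-e_v$.

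If $x$ is not integral, it has two fractional coordinates $u,v$, because $x(B_u)=m$. Move to the better endpoint of the feasible segment through $x$ in direction $e_u-e_v$. This does not decrease $G_\ell$, and it makes another coordinate integral. After at most $r$ steps we reach $\mathbf 1_W$. ∎

### A.3 Proof for Lemma 3

*A random exchange.* Let $R$ be a uniform $\ell$-subset of $B_u$, and let $V$ be an independent uniform $(m-\ell)$-subset of $W$. Form $U$ by adding to $R\cup V$ a uniform set of $|R\cap V|$ elements of $W\setminus(R\cup V)$. There are enough such elements, since $|R\cup W|\ge m$. Then $|U|=m$.

The law of $(R,V,U)$ is invariant under all permutations of $B_u$ that preserve $W$. Given $U$, the vector $\mathbf 1_R+\mathbf 1_V$ vanishes outside $U$, equals 1 on $U\setminus W$, and has sum $m$. By invariance, its conditional mean is constant on $U\cap W$. Therefore

$$\mathbb E[\mathbf 1_R+\mathbf 1_V\mid U]=\mathbf 1_U .$$

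Fix a level set $S$, and write $j=j_S$, $q=q_S$ and $i=|W\cap S|$. Since $\phi$ is concave, Jensen's inequality gives

$$\mathbb E\,\phi(j+|U\cap S|)\ \ge\ \mathbb E\,\phi(j+|V\cap S|+|R\cap S|). \tag{9}$$

The linear part of the right side is $-\lambda(j+\theta i+\ell q)/M$.

For the other part, fix $v\ge0$. The function $k\mapsto\min\{v+k,K\}$ is concave on $[0,\ell]$, and it equals $K$ at $k=\ell$ because $\ell\ge K$. Hence

$$\min\{v+k,K\}\ \ge\ \frac k\ell\,K+\Big(1-\frac k\ell\Big)\min\{v,K\}.$$

Take $v=j+|V\cap S|$ and $k=|R\cap S|$. These are independent, and $\mathbb Ek=\ell q$. Moreover, $|V\cap S|$ is distributed as the number of successes in $i$ draws without replacement from $m$ items, of which $m-\ell$ are successes. By (F2),

$$\mathbb E\min\{v+k,K\}\ \ge\ qK+(1-q)\,\mathbb E\min\{j+\mathrm{Bin}(i,\theta),K\}.$$

Insert this in (9) and sum with the weights $w_S$. The result is $\mathbb E\,h(U)\ge G_\ell(\mathbf 1_W)$.

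*Derandomization.* Let $\mathcal U_p$ be the family of $m$-sets with exactly $p$ elements outside $W$. By invariance, $U$ is uniform on $\mathcal U_p$ given $|U\setminus W|=p$. So for some $p\le\ell$, the average of $h$ over $\mathcal U_p$ is at least $G_\ell(\mathbf 1_W)$.

For each $p\le\ell$ with $\mathcal U_p\neq\emptyset$, decide the candidates one at a time without decreasing the conditional average of $h$. Given any such decisions, $|U\cap S|$ is a constant plus two independent hypergeometric variables. By (4), the conditional averages can be computed exactly in polynomial time. Return the best set found. ∎

### A.4 Proof for Theorem 2

By (7) and (2), $0\le\alpha\le\theta$. For an integer $j\in[0,b]$ and a real $y\in[0,m]$, put

$$\Gamma=\tfrac1K\,\mathbb E\min\{j+\mathrm{Poi}(\theta y),K\},\qquad t=\min\Big\{\frac{j+y}K,1\Big\},\qquad P=\frac{(1-\alpha)j+(\theta-\alpha)y}{M}.$$

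We claim that, for all $q\in[0,1]$,

$$q+(1-q)\Gamma-\lambda\frac{j+\theta y+\ell q}{M}\ \ge\ \alpha\,\phi(j+y)+(1-\alpha)(1-\lambda)q. \tag{10}$$

The claim suffices. Apply it with $(j,y,q)=(j_S,x(S),q_S)$, where $x$ is optimal for (5). By (F1), the left side is at most the bracket in (6). Summing with the weights $w_S$ gives $G_\ell(x)\ge\alpha\,\mathrm{OPT}+(1-\alpha)(1-\lambda)Q$. Lemmas 2 and 3 give $h(U_\ell)\ge G_\ell(x)$.

To prove (10), write its left side minus its right side as

$$(1-q)\big[\Gamma-\alpha t-\lambda P\big]+q\big[\alpha(1-t)+\lambda(1-\alpha-P-\ell/M)\big].$$

The second bracket is nonnegative, because

$$MP+\ell\le(1-\alpha)b+(\theta-\alpha)m+(1-\theta)m=(1-\alpha)M. \tag{11}$$

It remains to show that $D(y):=\Gamma-\alpha t-\lambda P\ge0$. By admissibility, $j>0$ implies $\lambda\le1$.

If $j\ge K$, then $\Gamma=t=1$, and (11) gives $\lambda P\le1-\alpha$. So $D\ge0$.

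Now let $j<K$. By (F3), $D$ is concave on each of $[0,K-j]$ and $[K-j,m]$. We check the three endpoints.

*At $y=0$.* Here $D=(1-\alpha)j(1/K-\lambda/M)$. This is nonnegative, since $M\ge K$ and either $j=0$ or $\lambda\le1$.

*At $y=K-j$.* By Jensen's inequality and monotonicity, replacing $j$ by an independent $\mathrm{Poi}(\theta j)$ variable does not increase $\Gamma$. So $\Gamma\ge\psi(\theta)$. Also $t=1$ and $P\le(1-\alpha)K/m$. Thus $D\ge0$ by (7).

*At $y=m$.* Put $\nu=j/K$. For $X\ge0$ we have $\min\{j+X,K\}/K\ge\nu+(1-\nu)\min\{X,K\}/K$. Hence $\Gamma\ge\nu+(1-\nu)\psi(\theta m/K)$, and (8) gives

$$\Gamma-\alpha\ \ge\ \nu(1-\alpha)+(1-\nu)\lambda(\theta-\alpha)\ \ge\ \lambda\big[(\theta-\alpha)+\nu(1-\theta)\big].$$

The last step uses that $\nu=0$ or $\lambda\le1$. On the other hand,

$$P=\frac{(\theta-\alpha)(j+m)+(1-\theta)j}{M}\le(\theta-\alpha)+\nu(1-\theta).$$

Since $t=1$, we conclude that $D\ge0$. ∎

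### A.5 Proof for Corollaries 1 and 2

Write $\kappa=K/m$. Concavity and (2) give $\psi(s)\ge\rho_Ks\ge s/2$ on $[0,1]$.

*Corollary 1.* Take $\ell=K$, so that $\theta=1-\kappa$. The value $\alpha=\rho_K-\kappa/(1-\kappa)$ is nonnegative because $\kappa\le1/3$. Condition (7) holds because

$$\alpha+\lambda(1-\alpha)\kappa\le(1-\kappa)\alpha+\kappa=(1-\kappa)\rho_K\le\psi(\theta).$$

In particular $\alpha\le\theta$, so the right side of (8) is at most $\theta$. By (2), the left side is at least $1-e^{1-1/\kappa}\ge1-\kappa=\theta$.

*Corollary 2.* Take $\ell=\lceil(1-\theta^*)m+\lambda^2K\rceil\ge K$. Then $\theta=\theta^*-\delta$, where

$$\lambda^2\kappa\le\delta\le2\lambda^2\kappa\le\frac1{2\lambda}.$$

Equation (3) gives $\theta^*\ge1/\lambda$. So $\theta\ge1/(2\lambda)$, and in particular $\ell\le m$.

Put $\alpha'=\psi(\theta)-\lambda\kappa$. It is nonnegative because $\psi(\theta)\ge1/(4\lambda)\ge\lambda\kappa$, and it satisfies (7). Since $\Lambda'\ge1$,

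$$\alpha'+\lambda(\theta-\alpha')=\Lambda(\theta)+(\lambda-1)\lambda\kappa\le1-\delta+(\lambda-1)\lambda\kappa\le1-\lambda\kappa .$$

By (2) and the inequality $e^{-z}\le1/(ez)$,

$$\psi(\theta/\kappa)\ge1-\frac{\kappa}{e\theta}\ge1-\lambda\kappa.$$

So (8) holds as well. Finally, $\psi'\le1$ gives $\alpha'\ge\alpha^*-\delta-\lambda\kappa\ge\alpha^*-3\lambda^2\kappa$. Lemma 1 lets us lower the coefficient to this value. ∎

### A.6 Proof for Lemma 4

We use the following form of label cover [3, Def. 3.1 and Prop. 3.2]. An instance has a regular $d$-uniform hypergraph $(\mathcal V,\mathcal E)$ with ordered edges, a label set $\Sigma$, and maps $\pi_{e,v}:\Sigma\to\Pi$ for $v\in e$. For every fixed $d\ge2$ and $\delta>0$, there is a constant size $|\Pi|$ for which it is NP-hard to distinguish these cases:

* Yes: under some labeling of $\mathcal V$, all $d$ images agree on every edge.
* No: under every labeling, at most a $\delta$ fraction of the edges have two distinct vertices with equal images.

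Choose an integer $d\ge(K^2+2)/\eta$ and let $\delta=d^{-5}$. Put $m=|\mathcal V|\ge d\ge K/\eta$ and $\Omega=\mathcal E\times\mathbb Z_d^{\Pi}$. The family $\mathcal F$ has a member $F_{v,\sigma}$ for each $(v,\sigma)\in\mathcal V\times\Sigma$. This member contains $(e,z)$ exactly when, for some $i$, the vertex $v$ is the $i$-th vertex of $e$ and

$$z_{\pi_{e,v}(\sigma)}-i\in\{0,\dots,K-1\}\pmod d .$$

*Yes case.* Take the $m$ members given by the labeling. On each edge, all $d$ vertices read the same coordinate of $z$. Exactly $K$ of them cover $(e,z)$.

*No case.* Let $|C|=sm$ with $s\le1$. Put $L_v=\{\sigma:F_{v,\sigma}\in C\}$ and $t_e=\sum_{v\in e}|L_v|$. By regularity, the average of $t_e$ over the edges is $sd$.

Call $e$ *bad* if $t_e>d^2$, or if two distinct vertices of $e$ have labels in their lists with equal images. By Markov's inequality, at most a $1/d$ fraction of the edges have $t_e>d^2$. Now label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. Each remaining bad edge gets two equal images with probability at least $d^{-4}$. These edges therefore form at most a $d^4\delta=1/d$ fraction.

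Let $e$ be an edge that is not bad, and let $z$ be uniform. Members of $C$ that read the same coordinate of $z$ belong to the same vertex, so they cover the same points over $e$. The number of members covering $(e,z)$ is thus $\sum_{p\in\Pi}\mu_p\xi_p$. Here the $\xi_p$ are independent $\mathrm{Ber}(K/d)$ variables, and the $\mu_p$ are nonnegative integers with sum $t_e$.

By Jensen's inequality, replacing $\mu_p\xi_p$ by a sum of $\mu_p$ independent copies of $\xi_p$ does not decrease the expectation of a concave function. Each copy can be coupled with a $\mathrm{Poi}(K/d)$ variable so that they differ with probability at most $(K/d)^2$. Hence

$$\tfrac1K\,\mathbb E\min\Big\{\sum_p\mu_p\xi_p,K\Big\}\le\psi(t_e/d)+t_eK^2/d^2 .$$

Average over all edges, bounding the contribution of a bad edge by 1. Concavity of $\psi$ gives $\mathrm{cov}(C)\le\psi(s)+(K^2+2)/d\le\psi(s)+\eta$. ∎

### A.7 Proof for Theorem 1

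**(a)** By Corollaries 1 and 2 and Lemma 1, Algorithm 1 satisfies (1) for all $m\ge m_0$, where $m_0$ depends only on $K$, $\lambda$ and $\alpha$. For $m<m_0$, enumerate all $m$-sets. An optimal set satisfies (1) by Lemma 1.

**(b)** *Choice of constants.* For $\gamma\in[0,1)$ let

$$\Phi(\gamma)=\max_{0\le s\le1}\big[(1-\gamma)\psi(s)+\gamma(1-\lambda s)\big].$$

We first find $\gamma^*$ with $\lambda\gamma^*<1$ and $\Phi(\gamma^*)=\alpha^*(1-\lambda\gamma^*)$. If $\lambda\le1$, take $\gamma^*=0$.

If $\lambda>1$, define $\gamma^*$ by $\lambda\gamma^*=(1-\gamma^*)\psi'(\theta^*)$. Then $0<\gamma^*<1$ and $\lambda\gamma^*<1$. The bracket is concave in $s$ and stationary at $\theta^*$, so it is maximized there. By (3), $1-\lambda\theta^*=(1-\lambda)\alpha^*$. Hence

$$\Phi(\gamma^*)=(1-\gamma^*)\alpha^*+\gamma^*(1-\lambda)\alpha^*=\alpha^*(1-\lambda\gamma^*).$$

Since $\alpha>\alpha^*$ and $\Phi$ is continuous, we can fix rationals $\gamma\in[0,1)$ and $\eta\in(0,1)$ such that

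$$\alpha(1-\lambda\gamma-\lambda\eta)-|\beta|\eta\ >\ \Phi(\gamma)+\eta. \tag{12}$$

*Construction.* Take an instance $(\Omega,\mathcal F,m)$ from Lemma 4 and let $B_s=\emptyset$. The candidates are the members of $\mathcal F$, together with $\lceil|\mathcal F|/\eta\rceil$ dummies whose similarities are all 0. The novel classes are of two kinds.

* A $1-\gamma$ fraction are copies of the points of $\Omega$, with equally many copies of each point. A copy of $\omega$ has similarity 1 to the members containing $\omega$, and 0 to the others.
* A $\gamma$ fraction have similarity 1 to every member of $\mathcal F$.

As $\gamma$ is a fixed rational, the instance has polynomial size. The dummies ensure that $0\le Q\le\eta$.

*Yes case.* The exact $K$-fold cover has $T=1$ and $A=(1-\gamma)K/m+\gamma\le\eta+\gamma$. So $\mathrm{OPT}\ge1-\lambda\gamma-\lambda\eta$. An algorithm with the stated guarantee returns a set whose value is at least the left side of (12).

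*No case.* Suppose $U$ contains $sm$ members of $\mathcal F$. Then $T(U)\le(1-\gamma)(\psi(s)+\eta)+\gamma$ and $A(U)\ge\gamma s$. So $h(U)\le\Phi(\gamma)+\eta$.

By (12), the value of the returned set distinguishes the two cases.

**(c)** Let all similarities equal 1. Then $Q=1$, and $h(U)=\mathrm{OPT}=1-\lambda$ for every $U$. The guarantee would require $\beta\le(1-\alpha)(1-\lambda)$. ∎

**Remark.** Part (b) also holds for the cosine similarity used in [18]. Represent each novel class $n$ by the unit vector $e_n$. Represent each candidate by its 0/1 similarity column, padded in extra coordinates to have exactly $|N|$ ones. The cosines are $a_{nu}/\sqrt{|N|}$, and a common positive factor does not affect the guarantee.

## B. Complexity Analysis

Algorithm 1 solves one linear program with $O(|N|(r+b))$ variables and constraints, and then tries at most $m$ values of $\ell$.

For each value, Lemma 2 evaluates $G_\ell$ at $O(r)$ points. An evaluation takes $O(Kr)$ arithmetic operations per level set, using the usual recursion for the distribution of a Bernoulli sum. The rounding steps preserve a common denominator of the coordinates, so bit lengths stay polynomial. Lemma 3 computes $O(\ell r)$ conditional averages, each a sum of polynomially many products of hypergeometric probabilities.

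The algorithm is therefore deterministic and polynomial in the input length, even when $K$ and $\lambda$ are part of the input. It never needs to compute $\theta^*$.
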